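\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Il}{I^{\alpha}_{-}}
\newcommand{\Dl}{{_{c}}D^{\alpha}_{-}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\Large\bf Existence of Minimizers for Nonconvex Fractional
Variational Problems Containing Caputo Derivatives}
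\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider functionals that depend on a curve, its Riemann--Liouville integral,
its velocity and its Caputo derivative of order $\alpha$. We prove existence of
minimizers under a sector condition, of half-angle $\alpha\pi/2$, that is weaker
than convexity in the velocity. We also characterize the problems for which
existence persists under all lower-order perturbations.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26A33; 49J05; 49J45.

\noindent{\bf Keywords:} fractional calculus; nonconvex variational problems;
existence of minimizers; relaxation.

\section{Introduction}

Lagrangians with fractional derivatives were introduced by Riewe to model
dissipation \cite{Riewe}. For the functional
\[
\LL(u)=\int_a^b L(u,\Il u,\dot u,\Dl u,t)\,dt,
\]
Bourdin, Odzijewicz and Torres proved that a minimizer exists if $L$ is regular,
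$\LL$ is coercive, and $L$ is jointly convex in its first four arguments
\cite[Theorem~3.3]{BOT}. They later treated general operators and weaker forms of
convexity \cite{BOT2}. Since $\Dl$ is compact from $\W^{1,p}$ to $\L^p$, Ioffe's
theorem \cite{Ioffe} shows that, under the usual lower bounds, convexity in
$\dot u$ is enough. Without it, minimizing sequences may oscillate, and in general
one obtains only relaxed solutions (see \cite{ET}, and \cite{DNT} for fractional
control systems). The standard remedies are linearity or concavity in the state,
or structural hypotheses that exclude oscillations through the maximum principle.
See Cellina and Colombo \cite{CC}, Raymond \cite{Raymond} and, for integral
equations, Roub\'{\i}\v{c}ek and Schmidt \cite{RS}.

Here we show that the interaction between $\dot u$ and $\Dl u$ can take the place
of convexity. We introduce a pointwise condition, \emph{sectorial convexity}, and
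prove that it gives existence in every dimension (Theorem~\ref{thm:main}). It holds
if $L$ is convex in $\dot u$. It also holds for
$L_0(u,\Il u,\dot u,t)-\varepsilon\,\dot u\cdot\Dl u$, for every $\varepsilon>0$,
with no convexity or concavity assumption on $L_0$. We then find a necessary and
sufficient condition for existence under all lower-order perturbations
(Theorem~\ref{thm:iff}). When the velocity enters through an autonomous term
$f(\dot u,\Dl u)$, sectorial convexity itself is necessary for such existence on
all admissible sets (Theorem~\ref{thm:pointwise}). Finally, if $\dot u$ is
separated from the other unknowns, we obtain existence from strong concavity in the
Caputo variable, without concavity in the state (Theorem~\ref{thm:sep}). To our
knowledge these results are new.

Our growth hypotheses follow from the explicit criteria for regularity and
coercivity in \cite[Propositions~3.5 and~3.7]{BOT}, and replace the abstract
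regularity assumption of that paper. Our admissible sets include the usual boundary
conditions. Unlike in the convex case, they cannot be arbitrary weakly closed sets
(Example~\ref{ex:set}).

Several of our tools have classical origins. The sector condition is a fractional
counterpart of Goh's condition for singular extremals \cite{Goh}; second-order
conditions for weakly singular Volterra systems are studied in \cite{GM}. Rapid
oscillations supported in a measurable set are used to exclude singular controls by
Mazari-Fouquer and Nadin \cite{MN}. Lemma~\ref{lem:garding} combines the Fourier
test for positive kernels with the freezing argument of G{\aa}rding's inequality.
Lemma~\ref{lem:lusin} adapts the correction scheme that Beliaev and Havin
\cite{BH}, following Bourgain and Wolff, used for Riesz potentials.

Section~\ref{sec:prel} collects notation and known facts. Existence is proved in
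Section~\ref{ssec:tonelli}, and the converse results in Sections~\ref{ssec:iff}
and~\ref{ssec:nec}. Section~\ref{ssec:suff} gives conditions that are easy to
check. The examples of Section~\ref{sec:ex} show that the angle $\alpha\pi/2$ and
the H\"older exponent $1-\alpha$ in our hypotheses are sharp.

\section{Preliminaries}
\label{sec:prel}

Fix $a<b$, an integer $d\ge1$, $1<p<\infty$ and $0<\alpha<1$. Put
\[
\beta:=1-\alpha,\qquad p':=p/(p-1).
\]
We write $\L^q$, $\W^{1,p}$ and $\CC$ for the Lebesgue, Sobolev and continuous
function spaces on $[a,b]$, $\|\cdot\|_q$ for the norm of $\L^q$, and
$\CC_c^\infty$ for the smooth functions compactly supported in $(a,b)$. Both the
Euclidean norm and Lebesgue measure are denoted by $|\cdot|$. The dot product is
extended \emph{bilinearly} to $\C^d$, and a bar means complex conjugation. Positive
constants $c,C$ may change from line to line. A \emph{$\beta$-modulus} is a
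nondecreasing map $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)=o(r^\beta)$ as
$r\to0$.

The left Riemann--Liouville integral of order $\gamma>0$ and the left Caputo
derivative are
\[
I^\gamma_-f(t):=\frac1{\Gamma(\gamma)}\int_a^t(t-s)^{\gamma-1}f(s)\,ds,
\qquad \Dl u:=I^\beta_-\dot u .
\]
Each $I^\gamma_-$ is bounded on every $\L^q$, and $I^\beta_-\Il=I^1_-$ \cite{SKM}.
We use the following standard results.
\begin{itemize}
\item[(F1)] If $f:\R^d\to\R$ is continuous and superlinear, its convex envelope
$f^{**}(v)$ is the minimum of $\sum\lambda_jf(v_j)$ over all convex combinations
$\sum\lambda_jv_j=v$, and $d+1$ points suffice \cite[Chapter~IX]{ET}.
\item[(F2)] The projection on $[a,b]$ of a Borel set $B\subset[a,b]\times\R^k$ is
Lebesgue measurable, and on it there is a measurable map whose graph lies in $B$
\cite[Chapter~III]{CV}.
\item[(F3)] If $f(t,y,v)\ge0$ is a Carath\'eodory function, convex in $v$, then
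$\int f(t,y,v)\,dt$ is sequentially lower semicontinuous for strong $\L^1$
convergence of $y$ and weak $\L^1$ convergence of $v$ \cite{Ioffe}.
\item[(F4)] Let $f_1,\dots,f_m$ be integrable vector functions on a measurable set
$Q\subset[a,b]$, and let $\lambda_j\ge0$ be measurable with $\sum\lambda_j=1$. Then
$Q$ has a measurable partition $(Q_j)$ with
$\sum\int_{Q_j}f_j=\int_Q\sum\lambda_jf_j$ (Lyapunov's theorem,
\cite[Chapter~16]{Cesari}).
\item[(F5)] A bounded sequence in $\L^p$ has a subsequence $(v_n)$ that generates a
Young measure. This is a measurable family of probability measures $\nu_t$ such
that $\phi(t,v_n(t))\rightharpoonup\int\phi(t,v)\,d\nu_t(v)$ in $\L^1$ for every
Carath\'eodory function $\phi$ for which the left side is equi-integrable
\cite[Chapter~6]{Pedregal}.
\end{itemize}

For $\mu>0$, let $T_\mu$ be convolution with the probability density
$\mu^\beta s^{\beta-1}e^{-\mu s}/\Gamma(\beta)$, $s>0$, functions on $[a,b]$ being
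extended by zero. It is a contraction on every $\L^q$, with Fourier multiplier
$(1+i\tau/\mu)^{-\beta}$. For $q<\infty$, both $T_\mu$ and its adjoint $T_\mu^*$
tend strongly to the identity on $\L^q$ as $\mu\to\infty$.

\begin{lemma}
\label{lem:kernel}
For all $\psi\in\W^{1,p}$ and $\mu>0$,
\begin{equation}
\label{eq:kernel}
\|\Dl\psi-\mu^{-\beta}T_\mu\dot\psi\|_\infty\le C\mu^\alpha\|\psi\|_\infty .
\end{equation}
In particular, if $\|\psi\|_\infty\le r$, then
\begin{equation}
\label{eq:interp}
\|\Dl\psi\|_p\le(\|\dot\psi\|_p+C)\,r^\beta .
\end{equation}
\end{lemma}

\begin{proof}
The difference in \eqref{eq:kernel} equals
$\mu^\alpha\int_a^th(\mu(t-s))\dot\psi(s)\,ds$, where
$h(s)=s^{-\alpha}(1-e^{-s})/\Gamma(\beta)$. We have $h(0+)=0$ and
$h'\in\L^1(0,\infty)$. Integrating by parts against $\psi-\psi(a)$ gives
\eqref{eq:kernel}, and the choice $\mu=1/r$ gives \eqref{eq:interp}.
\end{proof}

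Hence $u_n\rightharpoonup u$ in $\W^{1,p}$ implies that $u_n\to u$ and
$\Il u_n\to\Il u$ uniformly, and that $\Dl u_n\to\Dl u$ in $\L^p$.

\section{Main Results}

A point of $(\R^d)^4\times[a,b]$ is written $x=(x_1,x_2,x_3,x_4,t)$. We set
\[
\langle x\rangle:=1+|x_3|+|x_4|,\qquad
[u](t):=(u(t),\Il u(t),\dot u(t),\Dl u(t),t),
\]
so that $\LL(u)=\int_a^bL([u])\,dt$. We write $L(x;v)$ for $L(x_1,x_2,v,x_4,t)$,
and likewise for other functions of $x$. The gradient of $L$ in $x_4$ is
$\partial_4L$, and $L^{**}$ is the convex envelope of $L$ \emph{in $x_3$ only}.

\subsection{A Tonelli-type Theorem without Convexity}
\label{ssec:tonelli}

We begin with the hypotheses on growth and on the constraints.

\begin{definition}
The Lagrangian $L$ has \emph{natural growth} if $L$ and $\partial_4L$ are
continuous and, for each $R>0$, there are $c,C>0$ and a $\beta$-modulus $\omega$
such that, whenever $|x_1|,|x_2|,|x_1'|,|x_2'|\le R$,
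\begin{itemize}
\item[(H1)] $c|x_3|^p-C(1+|x_4|^p)\le L(x)\le C\langle x\rangle^p$;
\item[(H2)] $|\partial_4L(x)|\le C\langle x\rangle^{p-1}$;
\item[(H3)] $|L(x_1',x_2',x_3,x_4,t)-L(x)|
\le\omega(|x_1'-x_1|+|x_2'-x_2|)\,\langle x\rangle^p$.
\end{itemize}
\end{definition}

No differentiability in $x_1$, $x_2$, $x_3$ or $t$ is required.

\begin{definition}
A nonempty set $\E$ is \emph{admissible}, with \emph{free set} $J$, if
\[
\E=\{u\in\W^{1,p}:\ \Lambda u\in F,\ \dot u=v^0\text{ a.e. outside }J\},
\]
where $\Lambda:\W^{1,p}\to\R^N$ is linear and bounded, $F\subset\R^N$ is closed,
$J\subset[a,b]$ is a Borel set and $v^0\in\L^p$. A \emph{lower-order perturbation}
is a functional
\[
\Phi(u)=\int_a^b\xi\cdot\dot u\,dt+G(u),
\]
where $\xi\in\L^{p'}$ and, on each bounded subset of $\CC$, the map $G:\CC\to\R$
satisfies $|G(u)-G(w)|\le\omega(\|u-w\|_\infty)$ for some $\beta$-modulus $\omega$.
A functional is \emph{coercive} on $\E$ if its sublevel sets in $\E$ are bounded in
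$\W^{1,p}$.
\end{definition}

The principal case is $J=[a,b]$. It covers initial, two-point, periodic and linear
isoperimetric conditions. A smaller $J$ allows, for instance, a prescribed history.
Admissible sets are weakly closed and satisfy $\E+\E_0\subset\E$, where
\[
\E_0:=\{\psi\in\W^{1,p}:\ \psi(a)=0,\ \Lambda\psi=0,\
\dot\psi=0\text{ a.e. outside }J\}.
\]
Lower-order perturbations are sequentially weakly continuous. They include $0$,
locally Lipschitz endpoint costs, and $\int g(u,\Il u,t)\,dt$ with $g$ locally
Lipschitz.

The substitute for convexity involves the closed sector
\[
\Sigma_\alpha:=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\alpha\pi/2\}
=\{z\in\C:\Re(e^{\pm i\pi\beta/2}z)\ge0\text{ for both signs}\}.
\]

\begin{definition}
\label{def:stable}
A \emph{splitting} of $x$ is a finite family $(\lambda_j,v_j)_{j=1}^m$, with
$\lambda_j>0$ and $v_j\in\R^d$ not necessarily distinct, such that
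\[
\sum\lambda_j=1,\qquad\sum\lambda_jv_j=x_3,\qquad
\sum\lambda_jL(x;v_j)=L^{**}(x).
\]
The point $x$ is \emph{stable} if, for every splitting of $x$ and all
$c_1,\dots,c_m\in\C$ with $\sum c_j=0$, the vectors
\begin{equation}
\label{eq:VA}
V=\sum c_jv_j,\qquad A=\sum c_j\,\partial_4L(x;v_j)
\end{equation}
satisfy $V\cdot\overline A\in\Sigma_\alpha$. We say that $L$ is \emph{sectorially
convex} if $L(x)=L^{**}(x)$ at every stable point $x$.
\end{definition}

Thus the equality $L=L^{**}$, which convexity in $x_3$ demands everywhere, is
demanded only at stable points.

\begin{theorem}[Existence without convexity]
\label{thm:main}
Let $\E$ be admissible and let $\Phi$ be a lower-order perturbation, possibly
zero. If
\begin{itemize}
\item $L$ has natural growth;
\item $\LL+\Phi$ is coercive on $\E$;
\item $L$ is sectorially convex;
\end{itemize}
then $\LL+\Phi$ has a minimizer on $\E$.
\end{theorem}

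Here $\LL$ need not be weakly lower semicontinuous. We shall use the relaxed
functional
\[
\RR(u):=\int_JL^{**}([u])\,dt+\int_{[a,b]\setminus J}L([u])\,dt\le\LL(u)
\]
and show that minimizers of $\RR+\Phi$ are stable almost everywhere in $J$. For the
rest of Section~3, $L$ has natural growth. We need four lemmas.

\begin{lemma}
\label{lem:split}
The function $L^{**}$ is continuous and satisfies {\rm(H1)}. Let
$|x_1|,|x_2|\le R$ and let $\xi$ be a subgradient of $L^{**}(x;\cdot)$ at $x_3$.
Then $|\xi|\le C\langle x\rangle^{p-1}$ and
\begin{equation}
\label{eq:excess}
e(v):=L(x;v)-L^{**}(x)-\xi\cdot(v-x_3)\ge\max\{0,\ c|v|^p-C\langle x\rangle^p\},
\end{equation}
with constants depending on $R$. A convex combination with positive weights and
barycenter $x_3$ is a splitting if and only if $e(v_j)=0$ for all $j$. In that case
$|v_j|\le C\langle x\rangle$, and $L^{**}(x;\cdot)$ is affine on the convex hull of
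the $v_j$.
\end{lemma}

\begin{proof}
The lower bound in (H1) is convex in $x_3$, so (H1) passes to $L^{**}$. The
subgradient inequality on the ball of radius $\langle x\rangle$ about $x_3$ bounds
$\xi$, and Young's inequality gives \eqref{eq:excess}. The assertions on splittings
follow from \eqref{eq:excess} and the identity
$\sum\lambda_je(v_j)=\sum\lambda_jL(x;v_j)-L^{**}(x)$. Translating a fixed
splitting shows that $L^{**}$ is upper semicontinuous. It is lower semicontinuous
because splittings with $d+1$ points exist, by (F1), and are locally bounded.
\end{proof}

Let $u\in\W^{1,p}$ and $m\ge d+1$. By (F2), and since points may be repeated,
$[u](t)$ has a splitting with $m$ points that is measurable in $t$, as well as a
measurable subgradient $\xi(t)$. Lemma~\ref{lem:split} gives $v_j\in\L^p$ and
$\xi\in\L^{p'}$ for every such choice.

\begin{lemma}
\label{lem:expand}
Let $u\in\W^{1,p}$. Let $(\psi_n)$ be bounded in $\W^{1,p}$ with
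$\|\psi_n\|_\infty\le r_n\to0$, let $(v_n)$ be bounded in $\L^p$, and put
$\Delta_n:=L([u+\psi_n];v_n)-L([u];v_n)$. Then $\|\Delta_n\|_1=O(r_n^\beta)$. If
moreover $|v_n|\le h$ for some $h\in\L^p$, then
\[
\|\Delta_n-\partial_4L([u];v_n)\cdot\Dl\psi_n\|_1=o(r_n^\beta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:interp}, $\|\Dl\psi_n\|_p=O(r_n^\beta)$. By (H3), the change in the
first two arguments contributes $o(r_n^\beta)$ in $\L^1$. The rest of $\Delta_n$ is
$B_n\cdot\Dl\psi_n$, where
\[
B_n=\int_0^1\partial_4L(u,\Il u,v_n,\Dl u+s\,\Dl\psi_n,t)\,ds
\]
is bounded in $\L^{p'}$ by (H2). If $|v_n|\le h$, then
$B_n-\partial_4L([u];v_n)\to0$ in measure, since $\partial_4L$ is uniformly
continuous on compact sets. By (H2) and Vitali's theorem, this convergence holds in
$\L^{p'}$.
\end{proof}

The next lemma is the usual relaxation argument.

\begin{lemma}
\label{lem:relax}
For each $u\in\E$ there are $u_n\in\E$ with $u_n\rightharpoonup u$ and
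$\LL(u_n)\to\RR(u)$. Hence $\inf_\E(\LL+\Phi)=\inf_\E(\RR+\Phi)$ for every
lower-order perturbation $\Phi$. If $\LL+\Phi$ is coercive on $\E$, the second
infimum is attained.
\end{lemma}

\begin{proof}
There is a matrix function $\ell\in\L^{p'}$ with $\Lambda\psi=\int\ell\dot\psi\,dt$
whenever $\psi(a)=0$. Take a measurable splitting of $[u]$ and divide $[a,b]$ into
$n$ equal cells $Q$. On each $Q\cap J$ apply (F4) to
$f_j=(v_j,\ell v_j,L([u];v_j))$. Define $u_n$ by $u_n(a)=u(a)$, $\dot u_n=v_j$ on
the resulting sets $Q_j$, and $\dot u_n=\dot u$ outside $J$. Then $u_n-u$ belongs
to $\E_0$ and vanishes at the endpoints of the cells, and the $\dot u_n$ have a
common majorant in $\L^p$. So $u_n\to u$ uniformly and weakly in $\W^{1,p}$. Since
$\int L([u];\dot u_n)\,dt=\RR(u)$, Lemma~\ref{lem:expand} gives
$\LL(u_n)\to\RR(u)$.

The functional $\RR$ is sequentially weakly lower semicontinuous on $\E$. For the
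integral over $J$, apply (F3) to the positive part of $L^{**}+C(1+|x_4|^p)$, with
$C$ given by (H1) for the sequence considered. The other integral converges by
Lemma~\ref{lem:expand}. Under coercivity, a minimizing sequence for $\LL+\Phi$ has
a subsequence converging weakly to some $u\in\E$, and then
$\RR(u)+\Phi(u)\le\inf_\E(\LL+\Phi)$.
\end{proof}

We now construct variations of amplitude $1/n$ that gain an energy of order
$n^{-\beta}$. They are supported, at the level of velocities, in an arbitrary
measurable set, and they respect the constraints exactly.

\begin{lemma}
\label{lem:osc}
Let $S\subset J$ have positive measure, and let $V,A:S\to\C^d$ be measurable with
$\Re(e^{-i\pi\beta/2}\,V\cdot\overline A)<0$. There are $\delta,C>0$ and, for all
large $n$, a finite nonempty set $Z_n=-Z_n$ of measurable functions
$z:[a,b]\to\C$ with $|z|\le\one_S$, such that the curves
$\psi_z(t):=\int_a^t\Re(zV)\,ds$ satisfy
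\[
\psi_z\in\E_0,\qquad\|\dot\psi_z\|_\infty\le C,\qquad\|\psi_z\|_\infty\le C/n,
\]
and
\begin{equation}
\label{eq:gain}
\frac1{\#Z_n}\sum_{z\in Z_n}\int_a^b\Re(zA)\cdot\Dl\psi_z\,dt\le-\delta n^{-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: constant coefficients.} Choose $(V_0,A_0)$ in the essential range of
$(V,A)$ with $\rho:=\Re(e^{-i\pi\beta/2}V_0\cdot\overline{A_0})<0$. Let $I_0^\beta$
be the fractional integral on $[0,1]$. For $\sigma>0$,
\[
I_0^\beta[e^{i\sigma\cdot}](s)=\sigma^{-\beta}e^{i\sigma s}\,\Theta(\sigma s),
\qquad\Theta(y):=\frac1{\Gamma(\beta)}\int_0^y\tau^{\beta-1}e^{-i\tau}\,d\tau .
\]
The function $\Theta$ is bounded and tends to $e^{-i\pi\beta/2}$ at infinity. Put
$M=N+d+1$. For a positive integer $\kappa$ and a unit vector $\theta\in\R^M$, let
\[
\zeta_\theta(s):=\frac1M\sum_{k=1}^M\theta_ke^{2\pi ik\kappa s},
\qquad\text{so that }|\zeta_\theta|\le1 .
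\]
By dominated convergence and orthogonality, as $\kappa\to\infty$,
\[
(2\pi\kappa)^\beta\int_0^1\Re(\zeta_\theta A_0)\cdot
I_0^\beta\Re(\zeta_\theta V_0)\,ds\longrightarrow
\frac{\rho}{2M^2}\sum_{k=1}^Mk^{-\beta}\theta_k^2
\]
uniformly in $\theta$. Fix a large $\kappa$. Since $I_0^\beta$ is bounded on
$\L^2(0,1)$, there are $\delta_0,\eta>0$ such that
\begin{equation}
\label{eq:cell}
\int_0^1\Re(\zeta_\theta\widetilde A)\cdot
I_0^\beta\Re(\zeta_\theta\widetilde V)\,ds\le-\delta_0
\end{equation}
for all unit $\theta$ and all pairs $(\widetilde V,\widetilde A)$ within distance
$2\eta$ of $(V_0,A_0)$ in $\L^2(0,1)$.

\emph{Step 2: one cell.} Shrink $S$, keeping $|S|>0$, so that
$|(V,A)-(V_0,A_0)|\le\eta$ on $S$, and set $V=A=0$ outside $S$. Divide $[a,b]$ into
$n$ cells $Q=[t_Q,t_Q+l)$, where $l=(b-a)/n$. Call $Q$ good if
$|Q\setminus S|\,|(V_0,A_0)|^2\le\eta^2l$. By the Lebesgue density theorem, the
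good cells have total length at least $|S|/2$ for large $n$. For a good cell put
\[
z_Q(t):=\one_{Q\cap S}(t)\,\zeta_\theta\big((t-t_Q)/l\big).
\]
The conditions $\int_Q\Re(z_QV)\,dt=0$ and $\Lambda\psi_{z_Q}=0$ are $M-1$
homogeneous real linear equations in $\theta$. We choose a unit solution, depending
on $Q$. Then $\psi_{z_Q}\in\E_0$ vanishes outside $Q$. Rescaling \eqref{eq:cell}
gives
\[
\int_a^b\Re(z_QA)\cdot\Dl\psi_{z_Q}\,dt\le-\delta_0\,l^{1+\beta}.
\]

\emph{Step 3: signs.} Let $Z_n$ consist of all sums $\sum\pm z_Q$ over the good
cells. The bounds on $\psi_z$ hold because $V$ is bounded and $\psi_z$ vanishes at
the endpoints of all cells. When we average over the signs, the interactions
between distinct cells cancel. So the left side of \eqref{eq:gain} is at most
$-\delta_0l^\beta|S|/2$.
\end{proof}

\begin{proposition}
\label{prop:stable}
Let $\Phi$ be a lower-order perturbation. If $u$ minimizes $\RR+\Phi$ on $\E$, then
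$[u](t)$ is stable for almost every $t\in J$.
\end{proposition}

\begin{proof}
Suppose not. By (F2), there are $m\ge d+1$, a set $S\subset J$ of positive measure
and, on $S$, a measurable splitting $(\lambda_j,v_j)_{j=1}^m$ of $[u]$ and
measurable $c_j$ with $\sum c_j=0$, such that the vectors \eqref{eq:VA} satisfy
$V\cdot\overline A\notin\Sigma_\alpha$. Conjugating all the $c_j$ conjugates
$V\cdot\overline A$, so we may assume $\Re(e^{-i\pi\beta/2}V\cdot\overline A)<0$.
After multiplying them by a positive function, we may also assume
$|c_j|\le\lambda_j$. On $J\setminus S$ take any measurable splitting with $m$
points. Outside $J$ take $v_j=\dot u$ and $\lambda_j=1/m$. Set $c_j=0$ outside $S$.

Let $z\in Z_n$ be as in Lemma~\ref{lem:osc}. The weights $\lambda_j+\Re(zc_j)$ are
nonnegative, have sum $1$, and give the $v_j$ the barycenter $\dot u+\dot\psi_z$.
Therefore
\[
\RR(u+\psi_z)\le\int_a^b\sum_j\big(\lambda_j+\Re(zc_j)\big)L([u+\psi_z];v_j)\,dt .
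\]
Expand each term by Lemma~\ref{lem:expand}, and write
$\Phi(u)=\int\xi\cdot\dot u\,dt+G(u)$. Minimality gives
\begin{multline*}
0\le\int_a^b\Big(\sum_j\Re(zc_j)L([u];v_j)
+\sum_j\lambda_j\partial_4L([u];v_j)\cdot\Dl\psi_z+\xi\cdot\dot\psi_z\Big)dt\\
+\int_a^b\Re(zA)\cdot\Dl\psi_z\,dt+o(n^{-\beta}).
\end{multline*}
The error is uniform in $z\in Z_n$, since Lemma~\ref{lem:expand} applies to every
sequence $z_n\in Z_n$. The first integral is odd in $z$. Averaging over $Z_n$
yields $0\le-\delta n^{-\beta}+o(n^{-\beta})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:relax}, $\RR+\Phi$ has a minimizer $u\in\E$, with value
$\inf_\E(\LL+\Phi)$. By Proposition~\ref{prop:stable}, $[u]$ is stable a.e.\ in
$J$. Hence $L([u])=L^{**}([u])$ a.e.\ in $J$. So $\LL(u)=\RR(u)$, and $u$ minimizes
$\LL+\Phi$.
\end{proof}

\subsection{Necessary and Sufficient Condition for Existence}
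\label{ssec:iff}

We next prove a converse to Proposition~\ref{prop:stable}. Call a linear subspace
$H\subset\R^d\times\R^d$ \emph{sectorial} if $V\cdot\overline A\in\Sigma_\alpha$
for all $(V,A)\in H+iH$. For such $H$ and $(f,g)\in\L^2(\R;H)$, Plancherel's
theorem gives
\begin{equation}
\label{eq:plancherel}
\int g\cdot T_\mu f\,dt=\frac1{2\pi}\int
\Re\Big((1+i\tau/\mu)^{-\beta}\,\hat f\cdot\overline{\hat g}\Big)d\tau\ge0,
\end{equation}
because the arguments of the two factors are bounded in absolute value by
$\beta\pi/2$ and $\alpha\pi/2$. The following lemma allows $H$ to depend measurably
on $t$.

\begin{lemma}
\label{lem:garding}
Let $H_t$, $t\in[a,b]$, be sectorial subspaces whose orthogonal projections $\Pi_t$
are measurable in $t$. Let $Y_n=(f_n,g_n)$ satisfy $|f_n|\le h$ and
$|g_n|\le h^{p-1}$ with $h\in\L^p$. If $Y_n-\Pi Y_n\to0$ in measure and
$\mu_n\to\infty$, then
\[
\liminf_{n\to\infty}\int_a^bg_n\cdot T_{\mu_n}f_n\,dt\ge0 .
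\]
\end{lemma}

\begin{proof}
By H\"older's inequality, multiplying $Y_n$ by $\one_{\{h\le k\}}$ changes the
integral by an amount that tends to $0$ as $k\to\infty$, uniformly in $n$. So we
may assume $|Y_n|\le K$ for a constant $K$. Then $Y_n-\Pi Y_n\to0$ in $\L^2$.

Given $\varepsilon>0$, partition $[a,b]$ into finitely many measurable sets $S_j$,
with points $t_j\in S_j$, such that $\|\Pi_t-\Pi_{t_j}\|\le\varepsilon$ on $S_j$.
Put $(f_n^j,g_n^j):=\one_{S_j}\Pi_{t_j}Y_n$. The integral differs from
$\sum_{j,k}\int g_n^j\cdot T_{\mu_n}f_n^k\,dt$ by at most $CK^2\varepsilon+o(1)$.
The terms with $j=k$ are nonnegative by \eqref{eq:plancherel}. Each other term is
bounded in absolute value by $K^2\int_{S_j}T_{\mu_n}\one_{S_k}\,dt$, which tends to
$0$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proposition}
\label{prop:converse}
Let $u\in\E$ be such that $[u](t)$ is stable for almost every $t\in J$. Then there
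is a lower-order perturbation $\Phi$ such that $\LL+\Phi$ is coercive on $\E$ and
\begin{equation}
\label{eq:strict}
\LL(w)+\Phi(w)\ge\RR(u)+\Phi(u)+\|w-u\|_\infty\qquad\text{for all }w\in\E .
\end{equation}
\end{proposition}

\begin{proof}
By (H1) and \eqref{eq:kernel} with a large $\mu$, for each $R$ there are
$c_R,C_R>0$ with
\begin{equation}
\label{eq:localcoer}
\LL(w)\ge c_R\|\dot w\|_p^p-C_R\qquad\text{whenever }\|w\|_\infty\le R.
\end{equation}
On $J$, let $\xi(t)$ be a measurable subgradient at $[u](t)$, and let $e(t,v)$ be
the function \eqref{eq:excess}. Put $\xi=0$ outside $J$. For $w\in\E$ define
\begin{align*}
\FF(w)&:=\LL(w)-\RR(u)-\int_a^b\xi\cdot(\dot w-\dot u)\,dt\\
&\phantom{:}=\int_Je(t,\dot w)\,dt
+\int_a^b\big(L([w];\dot w)-L([u];\dot w)\big)dt .
\end{align*}
The nondecreasing function
\[
\Omega(r):=\sup\big\{\max(0,-\FF(w)):\ w\in\E,\ \|w-u\|_\infty\le r\big\}
\]
is finite by \eqref{eq:localcoer}. In Steps 1--3 we show that
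$\Omega(r)=o(r^\beta)$.

\emph{Step 1: compactness.} Suppose not. Then there are $\delta>0$,
$r_n\downarrow0$ and $u_n=u+\psi_n\in\E$ with $\|\psi_n\|_\infty\le r_n$ and
$\FF(u_n)\le-\delta r_n^\beta$. By \eqref{eq:localcoer}, $(u_n)$ is bounded in
$\W^{1,p}$, so $\psi_n\rightharpoonup0$. The first part of Lemma~\ref{lem:expand}
gives $\int_Je(t,\dot u_n)\,dt\to0$. Pass to a subsequence for which these
integrals are summable. By \eqref{eq:excess}, the $\dot u_n$ then have a common
majorant in $\L^p$. Put $A_n:=\partial_4L([u];\dot u_n)$. By (H2), the $A_n$ have a
common majorant in $\L^{p'}$. Since $e\ge0$, the second part of
Lemma~\ref{lem:expand} gives
\begin{equation}
\label{eq:negative}
\limsup_{n\to\infty}\ r_n^{-\beta}\int_a^bA_n\cdot\Dl\psi_n\,dt\le-\delta .
\end{equation}

\emph{Step 2: the sectorial subspaces.} By (F5), we may assume that $(\dot u_n)$
generates a Young measure $(\nu_t)$. Its barycenter is $\dot u$, and it is a Dirac
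mass a.e.\ outside $J$. For a.e.\ $t\in J$ it is supported in the compact set
$\{e(t,\cdot)=0\}$. Define
\begin{gather*}
A_\infty(t):=\int\partial_4L([u](t);v)\,d\nu_t(v),\\
Y(t,v):=\big(v-\dot u(t),\ \partial_4L([u](t);v)-A_\infty(t)\big).
\end{gather*}
Being the weak limit of $(A_n)$, the function $A_\infty$ lies in $\L^{p'}$. Let
$H_t$ be the span of $Y(t,\supp\nu_t)$. It is the range of the matrix
$\int YY^{\top}d\nu_t$, so its projection $\Pi_t$ is measurable. Applying (F5) to
$\min\{1,|Y-\Pi Y|\}$ shows that $Y_n:=(\dot\psi_n,A_n-A_\infty)$ satisfies
$Y_n-\Pi Y_n\to0$ in measure.

We claim that $H_t$ is sectorial for a.e.\ $t$. Outside $J$ it is $\{0\}$. Let
$t\in J$. Since $\int Y\,d\nu_t=0$, the space $H_t$ is spanned by the differences
$Y(t,v_j)-Y(t,v_k)$ for some finite set of points $v_j\in\supp\nu_t$. The
barycenter $\dot u(t)$ lies in the relative interior of the convex hull of
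$\supp\nu_t$. It is therefore a convex combination, with positive weights, of these
points and finitely many further points of $\supp\nu_t$. By Lemma~\ref{lem:split},
this combination is a splitting. Every element of $H_t+iH_t$ has the form
\eqref{eq:VA} for this splitting, so stability proves the claim.

\emph{Step 3: the contradiction.} Fix $\eta>0$ and put $\mu_n=\eta/r_n$. By
\eqref{eq:kernel},
\begin{multline*}
r_n^{-\beta}\int_a^bA_n\cdot\Dl\psi_n\,dt\ge
\eta^{-\beta}\int_a^b(A_n-A_\infty)\cdot T_{\mu_n}\dot\psi_n\,dt\\
+\eta^{-\beta}\int_a^bT_{\mu_n}^*A_\infty\cdot\dot\psi_n\,dt-C\eta^\alpha,
\end{multline*}
with $C$ independent of $n$ and $\eta$. The first integral on the right has
nonnegative lower limit by Lemma~\ref{lem:garding}. The second tends to $0$,
because $T_{\mu_n}^*A_\infty\to A_\infty$ in $\L^{p'}$ and
$\dot\psi_n\rightharpoonup0$ in $\L^p$. For small $\eta$ this contradicts
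\eqref{eq:negative}. Hence $\Omega(r)=o(r^\beta)$.

\emph{Step 4: the perturbation.} Put
\[
\varphi(r):=r+\frac1{\log2}\int_0^{2r}\frac{\Omega(s)}s\,ds\ \ge\ r+\Omega(r).
\]
For all $\varepsilon,R>0$ we have
$0\le\varphi'(r)\le\varepsilon r^{\beta-1}+C_{\varepsilon,R}$ a.e.\ on $(0,R)$. So
the modulus of continuity of $\varphi$ on $[0,R]$ is a $\beta$-modulus, and
\[
\Phi(w):=\varphi(\|w-u\|_\infty)-\int_a^b\xi\cdot\dot w\,dt
\]
is a lower-order perturbation. The definition of $\Omega$ gives \eqref{eq:strict}.
By \eqref{eq:strict}, the sublevel sets of $\LL+\Phi$ in $\E$ are bounded in $\CC$,
and by \eqref{eq:localcoer} they are then bounded in $\W^{1,p}$.
\end{proof}

The two propositions together give the exact condition.

\begin{theorem}
\label{thm:iff}
Let $L$ have natural growth and let $\E$ be admissible with free set $J$. The
following are equivalent:
\begin{itemize}
\item[\rm(i)] $\LL+\Phi$ has a minimizer on $\E$ for every lower-order perturbation
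$\Phi$ for which it is coercive on $\E$;
\item[\rm(ii)] if $u\in\E$ and $[u]$ is stable a.e.\ in $J$, then
$L([u])=L^{**}([u])$ a.e.\ in $J$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses sectorial convexity only through (ii), so
(ii) implies (i). If $u$ violates (ii), then $\LL(u)>\RR(u)$. Take $\Phi$ from
Proposition~\ref{prop:converse}. Then $\LL(w)+\Phi(w)>\RR(u)+\Phi(u)$ for every
$w\in\E$, including $w=u$. By Lemma~\ref{lem:relax},
$\inf_\E(\LL+\Phi)\le\RR(u)+\Phi(u)$. So the infimum is not attained.
\end{proof}

\subsection{Necessity of Sectorial Convexity}
\label{ssec:nec}

Condition (ii) concerns curves. To deduce a pointwise condition from it, we need a
curve whose velocity and Caputo derivative both take prescribed values on a set of
positive measure. The method of the next proof is that of \cite{BH}.

\begin{lemma}
\label{lem:lusin}
For all $v_*,w_*\in\R^d$ there are a curve $u$ of class $\CC^1$ with $u(a)=0$ and a
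compact set $K$ of positive measure on which $\dot u=v_*$ and $\Dl u=w_*$.
\end{lemma}

\begin{proof}
Put $\gamma=1+\beta\in(1,2)$ and $c_\beta=\beta/\Gamma(\alpha)$. For a bounded
Lipschitz function $w$ on $\R$, let
\[
w^\flat(t):=c_\beta\int_0^\infty\frac{w(t)-w(t-y)}{y^\gamma}\,dy .
\]
For $w\in\CC_c^\infty$, integration by parts gives $w^\flat=\Il\dot w$ on $[a,b]$.
So $w^\flat$ is smooth and $I^\beta_-w^\flat=w$. If $P$ is a smooth $1$-periodic
scalar function and $h\in\CC_c^\infty$, the definition gives, uniformly in $t$ as
$k\to\infty$,
\begin{equation}
\label{eq:twoscale}
\big(k^{-\beta}P(k\,\cdot)h\big)^\flat(t)=P^\flat(kt)h(t)+O(k^{-\beta}).
\end{equation}

\emph{Step 1: a corrector with small support.} By monotone convergence, as
$q\downarrow0$,
\[
\frac1q\int_0^\infty\big(|1-y^{-\gamma}|^q-1\big)dy\longrightarrow
\int_0^\infty\log|1-y^{-\gamma}|\,dy=\pi\cot\frac\pi\gamma<0 .
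\]
The value comes from the Mellin transform
$\int_0^\infty y^{s-1}\log|1-y|\,dy=(\pi/s)\cot\pi s$, valid for $-1<s<0$. Fix
$q\in(0,1/2)$ for which the integral on the left is negative. Let
$\zeta(s)=\sum_{j\ge0}(s+j)^{-\gamma}$, so that $\zeta(s)=s^{-\gamma}+O(1)$ on
$(0,1)$. Substitute $s=\sigma y$ and use dominated convergence with the majorant
$C\min\{y^{-\gamma},y^{-\gamma q}\}$. As $\sigma\downarrow0$,
\[
\frac1\sigma\int_0^1\big(|1-\sigma^\gamma\zeta(s)|^q-1\big)ds\longrightarrow
\int_0^\infty\big(|1-y^{-\gamma}|^q-1\big)dy<0 .
\]
Fix $\sigma>0$ with $\int_0^1|1-\sigma^\gamma\zeta|^q\,ds<1$.

Take a smooth $\chi\ge0$ supported in $(0,1)$ with integral
$\sigma^\gamma/c_\beta$, and let $P_\varepsilon$ be the $1$-periodic extension of
$\varepsilon^{-1}\chi(s/\varepsilon)$. Then
$\|P_\varepsilon^\flat\|_\infty\le C\varepsilon^{-2}$. For $2\varepsilon\le s<1$ we
have
$P_\varepsilon^\flat(s)=-c_\beta\int_0^\infty P_\varepsilon(s-y)y^{-\gamma}dy$.
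Hence $|P_\varepsilon^\flat(s)|\le Cs^{-2}$ on $(0,1)$, and
$P_\varepsilon^\flat\to-\sigma^\gamma\zeta$ pointwise there as $\varepsilon\to0$.
Since $2q<1$, there are $\theta\in(0,1)$ and $\varepsilon_0\in(0,1/6)$ such that
\begin{equation}
\label{eq:contract}
\int_0^1|1+P_\varepsilon^\flat|^q\,ds<\theta
\qquad\text{for }0<\varepsilon\le\varepsilon_0 .
\end{equation}

\emph{Step 2: iteration.} Put $\varepsilon_n=\varepsilon_0n^{-2}$. Take
$w_1\in\CC_c^\infty$ equal to $w_*$ on a compact interval $K_1\subset(a,b)$ of
positive length. We construct $w_n\in\CC_c^\infty$ and decreasing compact sets
$K_n$ such that, with $f_n:=w_n^\flat-v_*$,
\begin{equation}
\label{eq:induction}
w_n=w_*\ \text{ on }K_n,\qquad\int_{K_n}|f_n|^q\,dt\le B\theta^n|K_1| .
\end{equation}
Here $B>0$ is chosen so that this holds for $n=1$.

Given $w_n$ and $K_n$, let $\rho_n=(B\theta^n/\varepsilon_n)^{1/q}$ and
$K_n'=K_n\cap\{|f_n|\le\rho_n\}$. Chebyshev's inequality gives
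$|K_n\setminus K_n'|\le\varepsilon_n|K_1|$. Multiplying $f_n$ by a cutoff, we get
$h_n\in\CC_c^\infty$ with $h_n=f_n$ on $K_n'$ and $|h_n|\le2\rho_n$. Set
\[
w_{n+1}:=w_n+k^{-\beta}P_{\varepsilon_n}(k\,\cdot)h_n,\qquad
K_{n+1}:=\{t\in K_n':P_{\varepsilon_n}(kt)=0\}.
\]
By \eqref{eq:twoscale},
$f_{n+1}=(1+P_{\varepsilon_n}^\flat(k\,\cdot))f_n+O(k^{-\beta})$ on $K_n'$.
Periodic averaging and \eqref{eq:contract} give \eqref{eq:induction} for $n+1$ when
$k$ is large. For large $k$ we also have
\[
|K_n'\setminus K_{n+1}|\le2\varepsilon_n|K_1|,\qquad
\|f_{n+1}-f_n\|_\infty\le C\varepsilon_n^{-2}\rho_n,
\]
with $C$ independent of $n$.

The last bounds are summable, so $w_n^\flat$ converges uniformly to a continuous
function $v$. The set $K=\bigcap K_n$ has measure at least
$(1-3\sum\varepsilon_n)|K_1|>0$. On $K$ we have $|f_n|\le\rho_n\to0$, so $v=v_*$
there, and also $I^\beta_-v=\lim w_n=w_*$. Take $u(t)=\int_a^tv\,ds$.
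\end{proof}

\begin{theorem}
\label{thm:pointwise}
Let $L=f(x_3,x_4)+g(x_1,x_2,x_4,t)$ have natural growth. Then property {\rm(i)} of
Theorem~\ref{thm:iff} holds for every admissible set if and only if $L$ is
sectorially convex.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For the converse, note that the differences
$L(x;v)-L(x;v')$ do not depend on $(x_1,x_2,t)$. So the stability of $x$ and the
value of $L(x)-L^{**}(x)$ depend only on $(x_3,x_4)$. Suppose that the points with
$(x_3,x_4)=(v_*,w_*)$ are stable and satisfy $L>L^{**}$. Take $u$ and $K$ from
Lemma~\ref{lem:lusin}. Then $u$ violates (ii) for the admissible set
$\{w:w(a)=0,\ \dot w=\dot u\text{ a.e.\ outside }K\}$.
\end{proof}

\subsection{Sufficient Conditions on the Lagrangian}
\label{ssec:suff}

Sectorial convexity can often be verified without computing $L^{**}$.

\begin{proposition}
\label{prop:mono}
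The Lagrangian $L$ is sectorially convex if, for each $(x_1,x_2,x_4,t)$, at least
one of the following holds:
\begin{itemize}
\item $L(x;\cdot)$ is convex;
\item $(v-v')\cdot\big(\partial_4L(x;v)-\partial_4L(x;v')\big)<0$ for all
$v\ne v'$.
\end{itemize}
\end{proposition}

\begin{proof}
If $L(x)>L^{**}(x)$, the second alternative holds, and any splitting of $x$ has two
distinct points. Give them the coefficients $1$ and $-1$, and give the others the
coefficient $0$. Then $V\cdot\overline A<0$, so $x$ is not stable.
\end{proof}

In particular, let $p\ge2$ and let $L_0(x_1,x_2,x_3,t)$ be any Lagrangian of
natural growth. For every $\varepsilon>0$, the Lagrangian
$L_0-\varepsilon\,x_3\cdot x_4$ has natural growth and is sectorially convex.

At the other extreme, if $\partial_4L$ does not depend on $x_3$, every point is
stable, and sectorial convexity is just convexity in $x_3$. For separated
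Lagrangians that are more regular in $(x_1,x_2)$, the Caputo term can still force
existence, now at the scale $n^{-2\beta}$.

\begin{theorem}
\label{thm:sep}
Let $L=f(x_3,t)+g(x_1,x_2,x_4,t)$ have natural growth, and let $\LL$ be coercive on
an admissible set $\E$. Assume that for each $R$ there are $\kappa,C>0$ such that,
for every $t$,
\[
g(x_1,x_2,x_4,t)+\kappa|x_4|^2-C(|x_1|^2+|x_2|^2)
\]
is concave in $(x_1,x_2,x_4)$ on $\{|x_1|,|x_2|\le R\}$. Then $\LL$ has a minimizer
on $\E$.
\end{theorem}

\begin{proof}
Let $u$ minimize $\RR$ on $\E$, and suppose that $L([u])>L^{**}([u])$ on a set
$S\subset J$ of positive measure. On $S$ choose a measurable splitting and
measurable real $c_j$ with $\sum c_j=0$, $|c_j|\le\lambda_j$ and
$V=\sum c_jv_j\ne0$. Lemma~\ref{lem:osc} applies with $A=-V$. For large $n$ it
gives $\psi=\psi_z\in\E_0$ with $\|\psi\|_\infty\le C/n$,
$\|\dot\psi\|_\infty\le C$ and $\int\dot\psi\cdot\Dl\psi\,dt\ge\delta n^{-\beta}$.
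By the Cauchy--Schwarz inequality, $\|\Dl\psi\|_2\ge cn^{-\beta}$.

Outside $S$ we have $\dot\psi=0$. On $S$, the points $\dot u\pm\dot\psi$ lie in the
convex hull of the splitting, where $f^{**}(\cdot,t)$ is affine. So only $g$
contributes to the second difference of $\RR$, and
\[
0\le\RR(u+\psi)+\RR(u-\psi)-2\RR(u)\le-2\kappa\|\Dl\psi\|_2^2+C\|\psi\|_\infty^2
\le-cn^{-2\beta}+Cn^{-2}.
\]
This is false for large $n$. Hence $\LL(u)=\RR(u)$, and $u$ minimizes $\LL$ by
Lemma~\ref{lem:relax}.
\end{proof}

The concavity hypothesis holds for $g=g_0(x_1,x_2,t)-\varepsilon|x_4|^2$, for any
$\varepsilon>0$ and any $g_0$ of class $\CC^2$, even a strictly convex one.

\section{Illustrative Examples}
\label{sec:ex}

In all three examples $p=4$.

\begin{example}[The critical angle]
For a real $d\times d$ matrix $B$, consider the fractional Bolza problem
\begin{equation}
\label{eq:bolza}
\LL(u)=\int_a^b(|\dot u|^2-1)^2+|u|^2+|\Il u|^2+B\dot u\cdot\Dl u\;dt
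\longrightarrow\min,\qquad u(a)=0 .
\end{equation}
The Lagrangian has natural growth, and $\LL$ is coercive because the last term
contributes $O(\|\dot u\|_2^2)$. We claim that \eqref{eq:bolza} \emph{has a
solution if and only if $V\cdot\overline{BV}\notin\Sigma_\alpha$ for some
$V\in\C^d$.}

We have $L>L^{**}$ exactly when $|x_3|<1$. Such a point has a splitting on the unit
sphere that contains all the coordinate vectors and their opposites. In
\eqref{eq:VA}, the vector $V$ is then arbitrary and $A=BV$. So if some
$V\cdot\overline{BV}$ lies outside $\Sigma_\alpha$, then $L$ is sectorially convex
and Theorem~\ref{thm:main} applies. Otherwise the graph of $B$ is sectorial. Then
\eqref{eq:plancherel} and \eqref{eq:kernel}, with $\mu\to0$, give
$\int B\dot u\cdot\Dl u\,dt\ge0$. So $\LL>0$ everywhere, while
$\inf\LL\le\RR(0)=0$. This proves the claim.

For $d=1$, a solution exists exactly when $B<0$. If $d=2$ and $B$ is a positive
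multiple of the rotation through $\vartheta\in[-\pi,\pi]$, a solution exists
exactly when $|\vartheta|>\alpha\pi/2$.
\end{example}

\begin{example}[The critical exponent]
The condition $\omega(r)=o(r^{\beta})$ cannot be weakened to $O(r^\beta)$, either
in (H3) or in the definition of $\Phi$. Let $d=1$, impose $u(a)=u(b)=0$, and
consider
\[
\LL_K(u)=\int_a^b(\dot u^2-1)^2-\dot u\,\Dl u+K(|u|^\beta+u^2)\;dt .
\]
This functional is coercive, and its Lagrangian satisfies (H1), (H2) and the second
condition of Proposition~\ref{prop:mono}. We show that it has no minimizer for
large $K$.

Extend $u$ by zero. Then
\[
\int_a^b\dot u\,\Dl u\,dt
=c\iint_{\R^2}\frac{|u(t)-u(s)|^2}{|t-s|^{2+\alpha}}\,ds\,dt,
\]
since both integrals are fixed positive multiples of
$\int|\tau|^{1+\alpha}|\hat u|^2d\tau$. By symmetry it is enough to estimate the
part where $|u(s)|\le|u(t)|$. There
$|u(t)-u(s)|\le2\min\{|u(t)|,\ |t-s|\,\mathcal M\dot u(t)\}$, where $\mathcal M$ is
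the Hardy--Littlewood maximal operator. With $h=\max(|\dot u|-1,0)$ we have
$\mathcal M\dot u\le1+\mathcal Mh$ and
$\|\mathcal Mh\|_2^2\le C\int_a^b(\dot u^2-1)^2dt$. Integration in $s$, followed by
Young's inequality, gives
\begin{align*}
\int_a^b\dot u\,\Dl u\,dt&\le C\int_a^b(1+\mathcal Mh)^{1+\alpha}|u|^\beta dt\\
&\le\frac12\int_a^b(\dot u^2-1)^2dt+K_0\int_a^b(|u|^\beta+u^2)\,dt,
\end{align*}
with $K_0$ independent of $u$. So $\LL_K>0$ everywhere if $K>K_0$. On the other
hand, let $s_n$ be the sawtooth function with $n$ equal teeth and slopes $\pm1$
that vanishes at $a$ and $b$. By \eqref{eq:interp}, $\LL_K(s_n)\to0$.
\end{example}

\begin{example}[Weakly closed sets]
\label{ex:set}
Theorem~\ref{thm:main} does not extend to all weakly closed sets. Take $\LL_0$ and
$s_n$ from the previous example. If $\sigma_n\downarrow1$ slowly enough, then
$\LL_0(\sigma_ns_n)$ is positive and tends to $0$, while $\LL_0(0)=b-a$. The set
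$\{0\}\cup\{\sigma_ns_n:n\ge1\}$ is weakly compact, and $\LL_0$ has no minimizer on
it.
\end{example}

\end{document}
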